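\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Matrix Factorization Beyond Full Rank:\\ Do Binary Factors Reach the Shannon Limit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can two random matrices be recovered from a noisy copy of their product? The answer is well understood at low rank. When the inner dimension is as large as the outer ones, or larger, the predicted location of the factorization transition rests on heuristics from statistical physics. We locate this transition to leading order for overcomplete sign matrices. Let $A\in\{\pm1\}^{n\times k}$ and $B\in\{\pm1\}^{p\times k}$ be uniform, with $p\asymp n$ and $k/n\to\infty$ arbitrarily slowly. If the number of unknown bits per observed entry is below the capacity of one entry, almost all signs can be recovered up to a signed permutation. Above that limit, no estimator beats guessing. For $p=n$ and no noise, the threshold is $k\sim\frac14 n\log_2 n$. The main tool is a sharp counting theorem for the inverse Littlewood--Offord problem in high dimension.
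\end{abstract}

\section{Introduction}

Recovering $A\in\R^{n\times k}$ and $B\in\R^{p\times k}$ from a noisy observation of $AB^\top$ is the basic model of dictionary learning and blind source separation. Its information-theoretic limits for $k\gtrsim n$ were first predicted by the replica method \cite{SK13,KKMSZ16}, through an ansatz later found to be inexact \cite{MKMZ22,BM22}. Rigorous formulas are available for slowly growing rank and for rotationally invariant signals \cite{PBM24,BKR24}; in the second case one estimates the product rather than its factors. For discrete factors, simulations and mean-field computations in the symmetric model point to a \emph{factorization transition}, beyond which the factors themselves can be estimated \cite{CM23,BCKO25}. The recovery guarantees we know of do not reach the overcomplete part of this picture. Identifiability theorems for binary factors require $k\le n+1$ \cite{SHL13} or $k=O(\sqrt n)$ \cite{KT19}, and overcomplete moment methods use many more than $n$ samples \cite{GVX14}.

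\textbf{A first example.}
Take $p=n$, sign factors, and no noise. The product is unchanged by $(A,B)\mapsto(AG,BG^{-\top})$ for every invertible $G$. Once $k\ge n$, any matrix of rank $n$ can serve as the left factor of a real factorization, so linear algebra says nothing about $A$. Yet each entry of $AB^\top$ carries about $\frac12\log_2k$ bits, while the factors contain $2nk$ bits in all. This leaves room for recovery up to $k\approx\frac14n\log_2n$. The question is whether the invariance wastes part of that room.

\textbf{Two routes to the threshold.}
Let $Y$ be the observation, $R=k(n+p)/(np)$ the number of unknown bits per entry, and $\ell$ the capacity of one entry, defined in \eqref{eq:rate}. Data processing gives $I(A,B;Y)\le np\min\{R,\ell+O(1)\}$.

\emph{Route A: reveal one factor.}
Given $A$, the problem is linear, and belongs with coin weighing \cite{ER63} and binary multiuser detection \cite{Tanaka02}. This accounts only for the $kp$ bits of $B$, which are half of the total when $p=n$.

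\emph{Route B: count the competitors.}
A wrong factor $A'$ explains the data only if every observed signed sum of the columns of $A$ is close to a signed sum of the columns of $A'$. We follow this route, which raises three questions.

\textbf{Q1 --- Counting (Section~\ref{sec:counting}).}
\emph{How many $A'$ share many signed sums with $A$?} We bound their number with a sharp exponent, by exposing columns greedily from coarse to fine scales.

\textbf{Q2 --- Rigidity (Section~\ref{sec:rigidity}).}
\emph{What do the surviving competitors look like?} If $A$ and $A'$ satisfy a few typical conditions and share $2^{k-o(k)}$ signed sums, then $A'$ is almost a signed permutation of $A$.

\textbf{Q3 --- Threshold (Section~\ref{sec:threshold}).}
\emph{Is the Shannon limit attained?} It is. For $p\asymp n$ and $k/n\to\infty$, we prove
\begin{equation}\label{eq:main}
I(A,B;Y)=np\,\bigl(\min\{R,\ell\}+o(R)\bigr),
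\end{equation}
and the optimal fraction of wrong signs drops from $\frac12$ to $0$ as $\ell/R$ crosses $1$.

\textbf{Outline.}
After the preliminaries of Section~\ref{sec:background}, Sections~\ref{sec:counting}--\ref{sec:threshold} answer the three questions in turn. Section~\ref{sec:conclusion} lists what remains open. The appendices prove the counting and rigidity statements.

\section{Background}\label{sec:background}

Logarithms and entropies are in base $2$. We write $H_2$ for the binary entropy function, $|\cdot|$ for the Euclidean norm or the size of a set, and $\dist$ for the Hamming distance.

\subsection{The model}

Let $A\in\{\pm1\}^{n\times k}$ and $B\in\{\pm1\}^{p\times k}$ be independent and uniform, and let $Z$ be an independent matrix of i.i.d.\ standard Gaussians. We observe
\[
Y=AB^\top+\sigma Z,\qquad \sigma\ge0.
\]
Limits are taken along an arbitrary sequence of parameters $(n,p,k,\sigma)$ satisfying
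\begin{equation}\label{eq:regime}
n\le p=O(n),\qquad k/n\to\infty,\qquad \log k=o(n).
\end{equation}
The \emph{rate} and the \emph{capacity per entry} are
\begin{equation}\label{eq:rate}
R=\frac{k(n+p)}{np},\qquad \ell=\max\Bigl\{0,\ \log\frac{\sqrt k}{\max\{\sigma,1\}}\Bigr\}.
\end{equation}
The floor on $\sigma$ reflects the fact that $AB^\top$ has integer entries. The factors are identifiable at best up to a common signed permutation matrix $P$, so the error of sign matrices $(\hat A,\hat B)$ is
\[
\err=\min_P\frac{\dist(\hat AP,A)+\dist(\hat BP,B)}{k(n+p)}\in\bigl[0,\tfrac12\bigr].
\]

\subsection{Small balls and standard tools}

For an $n\times k$ matrix $U$, let $\mu_U$ be the law of $Ur$, with $r$ uniform on $\{\pm1\}^k$. The \emph{min-entropy at scale $\rho$} of a probability measure $\mu$ on $\R^n$ is
\[
h_\rho(\mu)=-\log\sup_{v\in\R^n}\mu\bigl(\{x:|x-v|\le\rho\sqrt n\}\bigr).
\]
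Besides Chernoff bounds and the usual volume estimates for Hamming balls, we use four facts.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item A ball of radius $cs\sqrt n$ meets at most $C(c)^n$ cells of a cubic grid of side $s$. This follows by comparing volumes.
\item \emph{Kolmogorov--Rogozin} \cite{Rogozin61}. If $L$ independent integer random variables each have largest atom at most $1-\theta$, their sum has largest atom $O(1/\sqrt{\theta L})$.
\item If $\Omega\subset\{\pm1\}^k$ has density at least $e^{-u}$ and $z$ is uniform, then $\E\dist(z,\Omega)\le\sqrt{uk/2}$. This follows from the bounded differences inequality.
\item \emph{Friedgut--Kalai--Naor} \cite{FKN02}. Every $f:\{\pm1\}^k\to\{\pm1\}$ differs from some function $z\mapsto\pm z_i$ with probability $O\bigl(\sum_{|S|\ne1}\hat f(S)^2\bigr)$.
\end{enumerate}

\section{Counting: few matrices have concentrated signed sums}\label{sec:counting}

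Adding $k$ random signed columns to a measure can raise its min-entropy by at most $k$ bits. Refining the scale from $\tau$ to $\rho$ makes room for about $D=n\log(\tau/\rho)$ more bits. The next theorem counts the matrices for which the two operations together gain only $m$ bits.

\begin{theorem}[Inverse Littlewood--Offord counting]\label{thm:count}
Fix $\Sigma\subseteq\{-1,0,1\}$ with $|\Sigma|\ge2$. Assume that $k/n\to\infty$, that $1\le\rho\le\tau\le\sqrt n$, and that $D:=n\log(\tau/\rho)=\Theta(k)$. Let $\mu_0$ be a finitely supported probability measure on $\Z^n$, and let $0\le h\le\min\{k,h_\tau(\mu_0)\}$. Then, for all $m\ge0$,
\[
\#\bigl\{U\in\Sigma^{n\times k}:\ h_\rho(\mu_0*\mu_U)\le h+m\bigr\}\ \le\ |\Sigma|^{\,nm\max\{1,\,k/D\}+o(nk)},
\]
where the error term is uniform in $\mu_0$, $h$ and $m$.
\end{theorem}

\noindent\textbf{Sharpness.}
Take $\Sigma=\{\pm1\}$, $\mu_0=\delta_0$, $\tau=\sqrt n$ and $m\le\min\{k,D\}$. Leaving $m$ columns free and setting all other entries to $1$ gives $2^{nm}$ matrices. Leaving $nm/D$ rows free instead gives $2^{nmk/D}$ matrices. In both families $h_\rho(\mu_U)\le m+o(k)$, so both terms of the maximum are needed.

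\medskip
\noindent\textbf{Method.}
The closest earlier argument is Tikhomirov's random averaging lemma \cite{Tikhomirov20}, which follows the decay of the peaks of a one-dimensional signed sum with large random integer coefficients. For the inverse problem and its counting form, see \cite{TV09,FJLS21}. Here the summands are vectors with one bit per coordinate, and we need the exact exponent of the exceptional set. Our greedy encoding is in the style of Kleitman and Winston \cite{KW82}, and the scale-by-scale dichotomy is akin to Hochman's \cite{Hochman14}. The proof is in Appendix~\ref{app:count}.

\section{Rigidity: shared sums force shared columns}\label{sec:rigidity}

Counting will leave $2^{o(nk)}$ candidates for $A$, and we must show that they are close to it. In this section, \eqref{eq:regime} holds and $\eps\in(0,1)$ is fixed. Set
\begin{equation}\label{eq:scales}
\Lambda=(1+\eps)nR,\qquad \rho=\sqrt k\,2^{-\Lambda/n},\qquad \tau=\sqrt k\,2^{-k/n},
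\end{equation}
and assume that $\rho\ge1$. Then $\rho\le\tau\le\sqrt n$, and
\begin{equation}\label{eq:D}
D=n\log(\tau/\rho)=\Lambda-k=\eps k+(1+\eps)\frac{kn}{p}\in[\eps k,3k].
\end{equation}
The signed sums shared by two sign matrices are recorded by
\[
T(A,A')=\bigl\{(r,r')\in\{\pm1\}^k\times\{\pm1\}^k:\ |Ar-A'r'|\le\rho\sqrt n\bigr\}.
\]

\begin{definition}\label{def:regular}
A matrix $A\in\{\pm1\}^{n\times k}$ is \emph{$\delta$-regular} if the following conditions hold.
\begin{enumerate}[label=(R\arabic*),itemsep=1pt]
\item $h_\tau(\mu_A)\ge(1-\delta)k$.
\item For each $0\le w\le k$, every ball of radius $\rho\sqrt n$ contains $Ad$ for at most $2^{\delta k}\bigl(1+\binom kw2^{w-\Lambda}\bigr)$ vectors $d\in\{-1,0,1\}^k$ with $w$ nonzero entries.
\item Any two columns with distinct indices have inner product at most $n/2$ in absolute value.
\item Every $E\in\{-1,0,1\}^{n\times k}$ that agrees with $A$ on the support of $E$ has at most $2n\,h_\rho(\mu_E)+\delta nk$ nonzero entries.
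\end{enumerate}
\end{definition}

\begin{lemma}[Regularity is typical]\label{lem:regular}
There is a deterministic sequence $\delta\to0$ such that a uniform $A$ is $\delta$-regular with probability tending to $1$.
\end{lemma}

We fix such a sequence and simply say \emph{regular}. The next statement is deterministic, and holds along any subsequence.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $A$ and $A'$ be regular, and let $T'\subseteq T(A,A')$ satisfy $|T'|\ge2^{k-o(k)}$. Then there is a signed permutation matrix $P$ such that $\dist(A'P,A)=o(nk)$, and such that $\dist(r',Pr)=o(k)$ for at least one pair $(r,r')\in T'$.
\end{proposition}

The idea is that a difference of two signed sums has many representations only when it is sparse. The correspondence $r\mapsto r'$ therefore cannot stretch typical short distances, and (F4) turns such a map into a signed permutation. Appendices~\ref{app:regular} and~\ref{app:rigid} contain the proofs.

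\section{Threshold: all or nothing at the Shannon limit}\label{sec:threshold}

\begin{theorem}[The factorization threshold]\label{thm:main}
Assume \eqref{eq:regime}.
\begin{enumerate}[itemsep=1pt]
\item \emph{(All)} If $\liminf\ell/R>1$, some estimator has $\E\err\to0$.
\item \emph{(Information)} The mutual information satisfies \eqref{eq:main}.
\item \emph{(Nothing)} If $\limsup\ell/R<1$, every estimator has $\E\err\to\frac12$.
\end{enumerate}
\end{theorem}

For $\sigma=0$, the threshold is $k\sim\frac{np}{2(n+p)}\log n$. Since $k/n$ may diverge arbitrarily slowly, a diagonal argument also gives a statement in the proportional regime. For every $\eps>0$, every large enough fixed ratio $k/n$, and all large $n$, the optimal expected error is at most $\eps$ when $\ell\ge(1+\eps)R$, and at least $\frac12-\eps$ when $\ell\le(1-\eps)R$. Transitions of this all-or-nothing type are known in sparse regression and sparse tensor PCA \cite{RXZ19,NZ20}.

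\subsection{Recovery below capacity}

\emph{Reduction.}
Fix a small $\eps>0$ and keep only the first $\lfloor n/(1+\eps)\rfloor$ rows of $A$ and $Y$. Guessing the other rows adds at most $\eps+o(1)$ to the error, and $R$ grows by a factor at most $1+\eps+o(1)$. As $\eps$ can be taken arbitrarily small, it suffices to prove Part~1 when
\[
p\ge(1+\eps)n\qquad\text{and}\qquad\ell\ge(1+2\eps)R.
\]
The scale $\rho$ in \eqref{eq:scales} then satisfies $\rho\ge2^{\eps R}\max\{\sigma,1\}\ge4\max\{\sigma,1\}$ eventually.

\emph{The estimator.}
Output any sign matrices $(A',B')$ such that $A'$ is regular and each column of $Y-A'B'^\top$ has norm at most $\rho\sqrt n/2$. All columns of $Z$ have norm at most $2\sqrt n$ with probability at least $1-pe^{-n/2}$. With Lemma~\ref{lem:regular}, this shows that $(A,B)$ is a valid output with probability tending to $1$. On that event, the rows $r_j$ of $B$ and $r_j'$ of $B'$ satisfy
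\begin{equation}\label{eq:compatible}
(r_j,r'_j)\in T(A,A')\qquad\text{for all }j\le p.
\end{equation}
We now fix a regular $A$ and use only the randomness of $B$. All estimates are uniform in $A$.

\emph{The left factor.}
When $T(A,A')$ is nonempty, put $m(A')=k-\log|T(A,A')|\le k$. The measure $\mu_A*\mu_{A'}$ is the law of $Ar-A'r'$, so $h_\rho(\mu_A*\mu_{A'})\le k+m(A')$. By \eqref{eq:D} and the reduction, $n\max\{1,k/D\}\le p/(1+\eps)$. Theorem~\ref{thm:count}, with $\mu_0=\mu_A$ and $h=(1-\delta)k$ from (R1), gives
\begin{equation}\label{eq:competitors}
\#\{A':m(A')\le m\}\le2^{\,pm/(1+\eps)+o(nk)}\qquad(m\ge0).
\end{equation}
A uniform $r$ has a partner in $T(A,A')$ with probability at most $2^{-m(A')}$. So a given $A'$ satisfies \eqref{eq:compatible} for some $B'$ with probability at most $2^{-p\,m(A')}$. Group the $A'$ by the value of $\lceil m(A')\rceil$. The probability that this happens for some $A'$ with $m(A')>\xi k$ is at most
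\[
k\,2^{\,p-\eps\xi kp/(1+\eps)+o(nk)},
\]
which tends to $0$ if $\xi\to0$ slowly enough. Hence, with high probability, the output $A'$ belongs to the set $\cL$ of regular matrices with $m(A')\le\xi k$. This set depends only on $A$, and $|\cL|\le2^{o(nk)}$ by \eqref{eq:competitors}.

For $A'\in\cL$, let $P_{A'}$ minimize $\dist(A'P,A)$. Apply Proposition~\ref{prop:rigid} to the worst pair $(A,A')$ at each index of the sequence. It shows that $\dist(A'P_{A'},A)=o(nk)$ uniformly.

\emph{The right factor.}
Fix $\gamma>0$, and let $T_\gamma(A')$ consist of the pairs in $T(A,A')$ with $\dist(r',P_{A'}r)\ge\gamma k$. We claim that, for some $c>0$, eventually $|T_\gamma(A')|\le2^{(1-c)k}$ for all regular $A$ and all $A'\in\cL$.

Otherwise, Proposition~\ref{prop:rigid} applies to $T'=T_\gamma(A')$ along a subsequence. It provides $P$ with $\dist(A'P,A'P_{A'})=o(nk)$, and a pair in $T_\gamma(A')$ with $\dist(r',Pr)=o(k)$. By (R3), two different signed columns of $A'$ differ in at least $n/4$ entries. So $P$ and $P_{A'}$ differ in $o(k)$ columns, and $\dist(r',P_{A'}r)=o(k)$. This contradiction proves the claim.

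It follows that, except with probability $|\cL|\,2^p\,2^{-c\gamma kp}\to0$, for every $A'\in\cL$ fewer than $\gamma p$ rows of $B$ have a partner in $T_\gamma(A')$. Then \eqref{eq:compatible} gives $\dist(B'P_{A'},B)\le2\gamma kp$. Since $\gamma$ is arbitrary, Part~1 follows.\qed

\subsection{The mutual information}

Let $x_i=(a_i,b_i)$ be the $i$th pair of columns. Put $Y_j=\sum_{i\le j}a_ib_i^\top+\sigma Z$ and $I_j=I(x_1,\dots,x_j;Y_j)$. The chain rule and exchangeability give
\begin{equation}\label{eq:increments}
I_j-I_{j-1}=I(x_1;Y_j)\ge0.
\end{equation}

For the upper bound, $I_k\le H(A,B)=npR$. Each entry of $AB^\top$ has variance $k$ and entropy $\frac12\log k+O(1)$, and the channel is memoryless. Hence
\[
I_k\le np\min\bigl\{\tfrac12\log(1+k/\sigma^2),\ \tfrac12\log k+O(1)\bigr\}\le np\,(\ell+O(1)).
\]

For the lower bound, note that $(A,B)$ is determined by an estimate, a signed permutation, and the positions of the errors. Therefore
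\begin{equation}\label{eq:fano}
H(A,B\mid Y)\le\log(2^kk!)+k(n+p)\,H_2(\E\err).
\end{equation}
Fix $\eps>0$. At indices where $\ell\le\eps R$, the bound $I_k\ge0$ is within $\eps npR$ of the claim. At the other indices, take $k'=\lfloor k\min\{1,\ell/R\}/(1+\eps)\rfloor$. The model with $k'$ columns satisfies \eqref{eq:regime} and has capacity $\ell-O_\eps(1)$, so Part~1 applies to it. By \eqref{eq:increments} and \eqref{eq:fano},
\[
I_k\ge I_{k'}=(1-o(1))\,k'(n+p)=\frac{1-o(1)}{1+\eps}\,np\min\{R,\ell\}.
\]
Letting $\eps\to0$ proves Part~2.\qed

\subsection{No recovery above capacity}

Choose $\eps\in(0,\frac12)$ such that $\ell\le(1-\eps)R$ eventually, and let $k_0=\lceil(1-\eps)k\rceil$. By Part~2, both $I_k$ and $I_{k_0}$ equal $np\ell+o(nk)$. The increments \eqref{eq:increments} are nonincreasing by data processing, as for any random walk \cite{KV83}. Thus
\[
I(x_1;Y)\le\frac{I_k-I_{k_0}}{k-k_0}=o(n).
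\]
Fix $\gamma>0$. Let $\mathcal E$ be the event that $x_1$ lies within distance $(\frac12-\gamma)(n+p)$ of one of the $2k$ signed column pairs of the estimate. If $x_1$ were independent of $Y$, this event would have probability at most $2ke^{-2\gamma^2(n+p)}\le2^{-\gamma^2n}$. Data processing for the Kullback--Leibler divergence now gives
\[
\Pr(\mathcal E)\le\frac{I(x_1;Y)+1}{\gamma^2n}\to0.
\]
The same bound holds for every $x_i$, so $\liminf\E\err\ge\frac12-\gamma$. This proves Part~3.\qed

\subsection{The symmetric model}

The model of \cite{BCKO25} is $Y=\sqrt{\lambda/N}\,XX^\top+Z$, with symmetric Gaussian noise of unit variance off the diagonal. For it, Theorem~\ref{thm:main} determines the exponent of the threshold within a factor of two.

\begin{corollary}\label{cor:sym}
Let $X$ be uniform on $\{\pm1\}^{N\times\alpha N}$, with $\alpha\to\infty$ and $\alpha=o(\log N)$. Recovery of $X$ up to a signed permutation, with a vanishing fraction of errors, is possible if $\liminf(\log\lambda)/\alpha>8$. It is impossible if $\limsup(\log\lambda)/\alpha<4$.
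\end{corollary}

\begin{proof}
Split the rows of $X$ into halves $A$ and $B$. After rescaling, the off-diagonal block of $Y$ is our model, with $R\sim4\alpha$ and $\ell=\frac12\log\min\{\alpha\lambda,\alpha N\}$. Part~1 gives the first claim. For the second, $I(X;Y)\le\frac14N^2\log(1+\alpha\lambda)$, while recovery requires $I(X;Y)\ge(1-o(1))\alpha N^2$ as in \eqref{eq:fano}.
\end{proof}

\noindent\textbf{Takeaway.}
For sign factors, the invariance of the product under $GL_k$ costs no information at leading order. Below capacity, the only ambiguity left is a signed permutation and a vanishing fraction of the signs.

\section{Conclusion}\label{sec:conclusion}

We showed that the factorization transition of overcomplete random sign matrices occurs at the Shannon limit, with or without noise, and that it is all-or-nothing.

The result has limits. It is a leading-order statement as $k/n\to\infty$, and does not give the exact transition at a fixed ratio. It allows a vanishing fraction of errors, so exact identifiability without noise is not settled. The estimator is an exhaustive search, and we make no claim about efficient algorithms. Finally, we have not closed the factor of two in Corollary~\ref{cor:sym}.

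\appendix

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

\paragraph{Sketch.}
Informally, a \emph{period} is a shift under which the peaks of a measure overlap themselves at a given scale.
\begin{enumerate}[itemsep=1pt]
\item Adding a column that is not a period gains almost one bit.
\item If there are $|\Sigma|^{\beta n}$ periods, refining the scale by a factor $K$ gains almost $\beta n\log K$ bits.
\item If the total gain is small, many columns therefore lie in small sets of periods determined by other columns. This gives a short description of the matrix.
\end{enumerate}

\paragraph{Details.}
Fix an integer $q\ge4$. For a finitely supported probability measure $\mu$ on $\Z^n$ and an integer $s\ge1$, put
\[
f_s(t)=\mu\bigl(t+\{0,\dots,s-1\}^n\bigr),\qquad F_s(\mu)=-\frac1q\log\Bigl(s^{-n}\sum_{t\in\Z^n}f_s(t)^q\Bigr).
\]
For any other such measure $\nu$ and any integer $K\ge1$,
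\begin{align}
F_s(\mu*\nu)&\ge F_s(\mu), & F_s(\mu)&\ge F_{Ks}(\mu)-\tfrac1q\,n\log K,\label{eq:mono}\\
F_s(\mu)&\ge(1-\tfrac1q)\,h_\tau(\mu)\quad(s\le\tau), & F_s(\mu)&\le h_\rho(\mu)+O(n)\quad(s\ge\rho).\label{eq:compare}
\end{align}
The first line follows from Young's inequality and from $f_s\le f_{Ks}$. The first inequality in \eqref{eq:compare} uses $\sum_tf_s(t)=s^n$ and $\max f_s\le2^{-h_\tau(\mu)}$. For the second, (F1) provides a box of side $\lceil s/2\rceil$ with mass at least $2^{-h_\rho(\mu)-O(n)}$, and this box lies in at least $(s/2)^n$ boxes of side $s$.

Let $\pi=f_s^q/\|f_s\|_q^q$ and $\eta=(4q)^{-q}$. The set of periods of $\mu$ at scale $s$ is
\[
\cP_s(\mu)=\Bigl\{x\in\Sigma^n:\ \sum_t\min\{\pi(t),\pi(t+2x)\}\ge\eta\Bigr\}.
\]

\subsection{A column that is not a period gains one bit}

\begin{lemma}\label{lem:bit}
If $x\in\Sigma^n\setminus\cP_s(\mu)$, then $F_s(\mu*\mu_x)\ge F_s(\mu)+1-3/q$.
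\end{lemma}

\begin{proof}
For $a\ge b\ge0$ we have $(a+b)^q\le2a^q+(4q)^qb^q$. Indeed, the first term suffices when $b\le a/(2q)$, and the second suffices otherwise. Hence
\[
\sum_t\Bigl(\frac{f_s(t-x)+f_s(t+x)}2\Bigr)^q\le2^{-q}\bigl(4+(4q)^q\eta\bigr)\|f_s\|_q^q\le2^{3-q}\|f_s\|_q^q.\qedhere
\]
\end{proof}

\subsection{Many periods force a gain across scales}

A set of $2^{\beta n}$ sign vectors spans at least $\beta n$ dimensions \cite{Odlyzko88}. We need a version of this fact for random sums.

\begin{lemma}\label{lem:spread}
For all $\gamma,c>0$ there is $K_0$ with the following property. Let $K\ge K_0$, $n\ge K^2$, $s\ge1$ and $L\ge cK^2s^2$. Let $x_1,\dots,x_L$ be independent and uniform on a set $\cP\subseteq\Sigma^n$ with $|\cP|\ge|\Sigma|^{\beta n}$. Then, for any fixed signs, $\sum_j\pm x_j$ lies in a given box of side $s$ with probability at most $K^{-(\beta-4\gamma)n}$.
\end{lemma}

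\begin{proof}
We may assume $4\gamma<\beta\le1$. Choose $\theta\in(0,\frac14)$ with $H_2(2\theta)+2\theta\log3\le\gamma/2$. Reveal the coordinates of a uniform $x\in\cP$ in order. Call a coordinate \emph{free} if its conditional law, given the earlier coordinates, has largest atom at most $1-\theta$. Call it a \emph{surprise} if it is not free and does not take its most likely value.

Each coordinate is a surprise with conditional probability at most $\theta$. So there are more than $2\theta n$ surprises with probability at most $e^{-\theta n/3}$. Moreover, $x$ is determined by the sequence of its free values and by the positions and values of its surprises. The number of $x\in\cP$ with at most $2\theta n$ surprises and at most $(\beta-\gamma)n$ free coordinates is therefore at most $|\Sigma|^{(\beta-\gamma)n}2^{\gamma n/2}\le|\cP|2^{-\gamma n/2}$. Thus $x$ has at most $(\beta-\gamma)n$ free coordinates with probability at most $2e^{-c_1n}$, where $c_1=c_1(\gamma)>0$.

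The probability that this happens for at least $\gamma L$ of the $x_j$ is at most $2^L(2e^{-c_1n})^{\gamma L}\le K^{-n}$, for $K_0$ large. Otherwise, the vectors have at least $(\beta-2\gamma)nL$ free coordinates in total. Then at least $(\beta-3\gamma)n$ indices $i$ are \emph{rich}, meaning free for at least $\gamma L$ of the vectors.

Now reveal the $i$th coordinates of all $L$ vectors together, for $i=1,\dots,n$. Whether $i$ is rich is decided by the past, and given the past the $L$ new values are independent. By (F2), at a rich index their signed sum falls in the required interval with conditional probability $O(s/\sqrt{\theta\gamma L})\le C/K$, where $C=C(\gamma,c)\ge1$. Consequently, the indicator that the first $i$ coordinates fall in their intervals, multiplied by $K/C$ for each rich index so far, is a supermartingale. By Markov's inequality, the probability in the statement is at most
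\[
K^{-n}+(C/K)^{(\beta-3\gamma)n}\le K^{-(\beta-4\gamma)n},
\]
as soon as $K^\gamma\ge2C$.
\end{proof}

\begin{lemma}\label{lem:slope}
There is a power of two $K=K(q)$ such that, if $Ks\le\sqrt n$ and $|\cP_s(\mu)|\ge|\Sigma|^{\beta n}$, then
\[
F_s(\mu)\ge F_{Ks}(\mu)+(\beta-3/q)\,n\log K.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a walk along the periods.}
Let $M=K^2s^2\le n$. Run a Metropolis chain $t_0,\dots,t_M$ with $t_0\sim\pi$. At each step it proposes $t'=t\pm2x$, with a uniform sign and a uniform $x\in\cP_s(\mu)$, and accepts with probability $\min\{1,\pi(t')/\pi(t)\}$. By the definition of periods, each step is accepted with probability at least $\eta$. So at least $\eta M/2$ steps are accepted with probability at least $\eta/2$.

The chain is stationary and reversible on a finite set, and $1-u^M\le M(1-u)$ for $u\in[-1,1]$. The spectral theorem, applied to each coordinate, gives the Markov type inequality \cite{Ball92}
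\[
\E|t_M-t_0|^2\le M\,\E|t_1-t_0|^2\le4Mn.
\]
Hence, with probability at least $\eta/4$, at least $\eta M/2$ steps are accepted and $|t_M-t_0|\le4\sqrt{Mn/\eta}$. Time reversal preserves this event, and also the law of the path with its accepted steps marked. Therefore the event $\mathcal E$ that, in addition, $f_s(t_M)\ge f_s(t_0)$ has probability at least $\eta/8$. Put $u(t)=\Pr(\mathcal E\mid t_0=t)$.

\emph{Step 2: the walk reaches many cells.}
Partition $\Z^n$ into cells of side $s$. Let $N(t)$ be the number of cells containing a point $t'$ with $|t'-t|\le4\sqrt{Mn/\eta}$ and $f_s(t')\ge f_s(t)$. The proposed increments are i.i.d.\ and independent of $t_0$. Take a union bound over the set of accepted steps, and apply Lemma~\ref{lem:spread} with $c=\eta/2$ and $\gamma=1/(4q)$. This gives
\[
u(t)\le N(t)\,2^MK^{-(\beta-1/q)n}.
\]

\emph{Step 3: comparing the two scales.}
Choose one point $t'$ as above in each of the $N(t)$ cells. The boxes $t'+\{0,\dots,s-1\}^n$ each have mass at least $f_s(t)$, and they cover no point more than $2^n$ times. They all lie in the ball of radius $(1+4/\sqrt\eta)Ks\sqrt n$ around $t$. By (F1), this ball is covered by $C_1^n$ boxes of side $Ks$, with $C_1=C_1(q)$, at offsets $v$ that do not depend on $t$. Thus
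\[
\sum_vf_{Ks}(t+v)\ge2^{-n}N(t)f_s(t)\ge4^{-n}K^{(\beta-1/q)n}\,u(t)f_s(t).
\]
By Jensen's inequality, $\|uf_s\|_q=(\E_\pi u^q)^{1/q}\|f_s\|_q\ge(\eta/8)\|f_s\|_q$. Taking $\ell^q$ norms in the last display yields
\[
F_s(\mu)\ge F_{Ks}(\mu)+(\beta-2/q)\,n\log K-n\log(32C_1/\eta).
\]
It remains to choose $K\ge K_0$ with $\log K\ge q\log(32C_1/\eta)$.
\end{proof}

\subsection{The greedy encoding}

The theorem is trivial for $m\ge k$, so let $m\le k$. Take $K$ from Lemma~\ref{lem:slope} and put $\Delta=n\log K$. Let $J$ be the largest integer with $K^J\lceil\rho\rceil\le\tau$, and set $s_j=K^{J-j}\lceil\rho\rceil$ for $0\le j\le J$. Then $D-\Delta-n\le J\Delta\le D$.

\emph{Step 1: the procedure.}
Given $U$, start from $\mu=\mu_0$ and run stages $j=1,\dots,J$. In stage $j$, repeatedly select the first unselected column $x$ of $U$ outside $\cP_{s_j}(\mu)$, and replace $\mu$ by $\mu*\mu_x$. Stop when no such column remains, or when $\Delta$ columns have been selected in this stage. Let $g_j\le\Delta$ be the number selected, and let $\mu_j$ be the resulting measure.

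Put $\cC_0=\Sigma^n$. Put $\cC_j=\cC_{j-1}\cap\cP_{s_j}(\mu_j)$ if $g_j<\Delta$, and $\cC_j=\cC_{j-1}$ otherwise. Every column still unselected after stage $j$ lies in $\cC_j$. Define $1=\beta_0\ge\dots\ge\beta_J\ge0$ by $|\Sigma|^{\beta_jn}=\max\{1,|\cC_j|\}$, and let
\[
m_j=\max\{g_j,\beta_j\Delta\},\qquad S=\sum_{j=1}^Jm_j.
\]

\emph{Step 2: the entropy gained.}
Write $\Phi_j=F_{s_j}(\mu_j)$. Lemma~\ref{lem:bit} and \eqref{eq:mono} give
\[
\Phi_j\ge\Phi_{j-1}+g_j-4\Delta/q.
\]
If $m_j>g_j$, then $g_j<\Delta$ and $\beta_j>0$, so $|\cP_{s_j}(\mu_j)|\ge|\Sigma|^{\beta_jn}$. Since $Ks_j\le\tau\le\sqrt n$, Lemma~\ref{lem:slope} and \eqref{eq:mono} then give
\[
\Phi_j\ge F_{s_{j-1}}(\mu_j)+\beta_j\Delta-3\Delta/q\ge\Phi_{j-1}+m_j-3\Delta/q.
\]
In every case, $\Phi_j-\Phi_{j-1}\ge m_j-4\Delta/q$.

Now suppose $h_\rho(\mu_0*\mu_U)\le h+m$. By \eqref{eq:mono} and \eqref{eq:compare}, $\Phi_J\le h+m+O(n)$ and $\Phi_0\ge h-k/q$. Summing over the stages,
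\begin{equation}\label{eq:S}
S\le m+(k+4D)/q+O(n).
\end{equation}

\emph{Step 3: the length of the description.}
The \emph{transcript} of $U$ records the sizes $|\cC_j|$ and the stage, if any, at which each column index is selected. As $J\le\log n$, there are at most $(J+1)^k(3^n+1)^J=2^{o(nk)}$ transcripts. Given the transcript, $\cC_j$ is determined by the columns selected in stages $1,\dots,j$. So at most $|\Sigma|^{nW}$ matrices share a transcript, where, with $b=\beta_J$,
\[
W=\sum_jg_j\beta_{j-1}+\Bigl(k-\sum_jg_j\Bigr)b\ \le\ kb+\Delta+\sum_jm_j(\beta_j-b).
\]
Here we used $\sum_jg_j(\beta_{j-1}-\beta_j)\le\Delta$ and $g_j\le m_j$. Next,
\[
m_j(1-\beta_j+b)\ge\Delta\beta_j(1-\beta_j+b)=\Delta b+\Delta(1-\beta_j)(\beta_j-b)\ge\Delta b.
\]
Hence $\sum_jm_j(\beta_j-b)\le S-J\Delta b$. Since also $J\Delta b\le S$, we obtain
\[
W\le S+b\,(k-J\Delta)+\Delta\le S\max\Bigl\{1,\frac k{J\Delta}\Bigr\}+\Delta.
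\]
For fixed $q$ we have $\Delta=o(k)$. So \eqref{eq:S} gives $W\le m\max\{1,k/D\}+O(k/q)+o(k)$ for every matrix being counted, with an implied constant independent of $q$. As $q$ is arbitrary, the theorem follows.\qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

We first bound list sizes, adapting an argument of Zyablov and Pinsker for random linear codes \cite{ZP81}.

\begin{lemma}\label{lem:list}
Fix $\delta\in(0,1)$ and let $k/n\to\infty$. Let $\cD\subseteq\{-1,0,1\}^k$, $1\le s\le\sqrt k$ and $\Gamma=n\log(\sqrt k/s)$. Eventually, with probability at least $1-2^{-k}$ over a uniform $A$, every ball of radius $s\sqrt n$ contains $Ad$ for at most $2^{\delta k}(1+|\cD|2^{-\Gamma})$ vectors $d\in\cD$.
\end{lemma}

\begin{proof}
We may assume $\Gamma>\delta k$. Let $L=\lceil8/\delta\rceil$, and choose a small $\gamma>0$ with $H_2(16\gamma^2)+16\gamma^2\le\delta/8$. Call a tuple $(d_0,\dots,d_j)$ \emph{spread} if each $d_i$, $i\ge1$, is at distance at least $\gamma\sqrt k$ from the affine hull of its predecessors.

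\emph{Step 1: one spread tuple.}
Let $(d_0,\dots,d_L)$ be spread, and let $V$ be the $k\times L$ matrix with columns $d_i-d_0$. We have $\det(V^\top V)\ge(\gamma^2k)^L$ and $\|V^\top V\|\le4kL$. So the least eigenvalue of $V^\top V$ is at least $ck$, with $c=c(\delta)>0$.

The rows of $V$ take at most $5^L$ values. Those values that occur fewer than $c'k$ times, with $c'=c/(8L5^L)$, contribute at most $ck/2$ to $|Vy|^2$ for any unit vector $y$. The other values therefore contain a basis $v_1,\dots,v_L$ of $\R^L$.

Let $a$ be a row of $A$, and condition on its entries at the positions where the row of $V$ is none of the $v_i$. Then $V^\top a$ is a constant plus $\sum_iW_iv_i$, where the $W_i$ are independent sums of at least $c'k$ signs each. So every atom of $V^\top a\in\Z^L$ has mass at most $(c'k)^{-L/2}$, and
\[
\E\,e^{-|V^\top a|^2/s^2}\le(c'k)^{-L/2}\Bigl(\sum_{z\in\Z}e^{-z^2/s^2}\Bigr)^L\le\bigl(3s/\sqrt{c'k}\bigr)^L.
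\]
If all the $Ad_i$ lie in one ball of radius $s\sqrt n$, then $\|AV\|_F^2\le4Ls^2n$. By Markov's inequality and independence of the rows, this has probability at most $2^{-L\Gamma+O_\delta(n)}$.

\emph{Step 2: a union bound.}
Split $\cD$ into at most $1+2|\cD|2^{\delta k/2-\Gamma}$ parts, each of size at most $2^{\Gamma-\delta k/2}$. At most $3^k2^{L\Gamma-4k}$ tuples of length $L+1$ lie within a single part. So, with probability at least $1-2^{-k}$, no spread tuple of this kind is mapped into a single ball.

On that event, fix a part and a ball, and take a maximal spread tuple among the vectors of the part that are mapped into the ball. All these vectors lie within $\gamma\sqrt k$ of its affine hull, which has dimension less than $L$. They are therefore covered by $(5/\gamma)^L$ sets of Euclidean diameter $4\gamma\sqrt k$. Each such set has Hamming diameter at most $16\gamma^2k$, so it contains at most $2^{\delta k/8}$ vectors. Thus each part eventually contributes at most $2^{\delta k/4}$ vectors, and summing over the parts finishes the proof.
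\end{proof}

It suffices to prove Lemma~\ref{lem:regular} for each fixed $\delta>0$. Condition (R1) follows from Lemma~\ref{lem:list} with $\delta/2$ in place of $\delta$, $\cD=\{\pm1\}^k$ and $s=\tau$, so that $\Gamma=k$. Condition (R2) follows with $s=\rho$, so that $\Gamma=\Lambda$, and a union bound over $w$. Condition (R3) fails with probability at most $k^2e^{-n/8}\to0$.

For (R4), note that $n\log(\sqrt n/\rho)=\Lambda-o(k)$ eventually lies in $[k,4k]$. Apply Theorem~\ref{thm:count} with $\Sigma=\{-1,0,1\}$, $\mu_0=\delta_0$, $h=0$ and coarse scale $\sqrt n$. It shows that at most $3^{nm+o(nk)}$ matrices $E$ have $h_\rho(\mu_E)\le m$. A matrix with $w$ nonzero entries agrees with $A$ on its support with probability $2^{-w}$. Grouping the matrices according to $h_\rho(\mu_E)\in[m-1,m)$, we see that (R4) fails with probability at most
\[
\sum_{m=1}^{k+1}3^{nm+o(nk)}\,2^{-2n(m-1)-\delta nk}\to0.\tag*{\qed}
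\]

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

\emph{Step 1: a map on the whole cube.}
By (R2) with $w=k$, and since $\Lambda\ge k$, the bipartite graph $T(A,A')$ has maximum degree $2^{o(k)}$. So $T'$ contains a matching of size $2^{k-o(k)}$. View it as an injection $\varphi:\Omega\to\{\pm1\}^k$.

Let $\psi(z)$ be a point of $\Omega$ nearest to $z$, and put $\Psi=\varphi\circ\psi$. By (F3) and Markov's inequality, there is a set $G\subseteq\{\pm1\}^k$ of density $1-o(1)$ on which $\dist(z,\psi(z))=o(k)$ uniformly. In particular, each value of $\psi$, and hence of $\Psi$, has at most $2^{o(k)}$ preimages in $G$. For uniform $z$, it follows that
\begin{equation}\label{eq:entropyPsi}
H(\Psi(z))\ge k-o(k).
\end{equation}

\emph{Step 2: short distances are not stretched.}
Let $\theta=\eps/4$, and obtain $\tilde z$ from $z$ by flipping each coordinate independently with probability $\theta$. We claim that, for every fixed $\gamma>0$,
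\begin{equation}\label{eq:stretch}
\Pr\bigl(\dist(\Psi(z),\Psi(\tilde z))\ge(\theta+\gamma)k\bigr)\to0.
\end{equation}
We may restrict to $z,\tilde z\in G$ with $|\dist(z,\tilde z)-\theta k|\le k^{2/3}$. Each such pair has probability $2^{-k-H_2(\theta)k+o(k)}$. Put
\[
d=\tfrac12\bigl(\psi(z)-\psi(\tilde z)\bigr),\qquad d'=\tfrac12\bigl(\Psi(z)-\Psi(\tilde z)\bigr).
\]
By the definition of $T(A,A')$, we have $|Ad-A'd'|\le\rho\sqrt n$. The vector $d$ has $\theta k+o(k)$ nonzero entries, so it takes at most $2^{H_2(\theta)k+\theta k+o(k)}$ values.

Fix $d$ and $w\ge(\theta+\gamma)k$. A vector $d'$ with $w$ nonzero entries is half the difference of exactly $2^{k-w}$ pairs of sign vectors. By (R2) for $A'$, the number of possible pairs $(\Psi(z),\Psi(\tilde z))$ at distance $w$ is therefore at most
\[
2^{k-w+o(k)}\Bigl(1+\tbinom kw2^{w-\Lambda}\Bigr)\le2^{k+o(k)}\bigl(2^{-w}+2^{-D}\bigr).
\]
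Each of them comes from at most $2^{o(k)}$ pairs in $G\times G$. Summing over $d$ and $w$, the probability in \eqref{eq:stretch} is at most
\[
o(1)+2^{\theta k+o(k)}\bigl(2^{-(\theta+\gamma)k}+2^{-D}\bigr).
\]
This tends to $0$, because $D\ge4\theta k$ by \eqref{eq:D}.

\emph{Step 3: the map is almost a signed permutation.}
By \eqref{eq:stretch}, the coordinates of $\Psi$ satisfy $\sum_j\Pr(\Psi_j(z)\ne\Psi_j(\tilde z))\le\theta k+o(k)$. On the other hand, Fourier expansion gives
\begin{align*}
\Pr\bigl(\Psi_j(z)\ne\Psi_j(\tilde z)\bigr)&=\sum_S\hat\Psi_j(S)^2\,\frac{1-(1-2\theta)^{|S|}}2\\
&\ge\theta\bigl(1-\hat\Psi_j(\emptyset)^2\bigr)+\theta(1-2\theta)\sum_{|S|\ge2}\hat\Psi_j(S)^2.
\end{align*}
Subadditivity of entropy, Pinsker's inequality and \eqref{eq:entropyPsi} give $\sum_j\hat\Psi_j(\emptyset)^2=o(k)$. Hence $\sum_j\sum_{|S|\ne1}\hat\Psi_j(S)^2=o(k)$.

By (F4), there is a map $P_0$ of the form $(P_0z)_j=\pm z_{i(j)}$ with $\E\dist(\Psi(z),P_0z)=o(k)$. Then $H(\Psi(z)\mid P_0z)=o(k)$, so $H(P_0z)\ge k-o(k)$ by \eqref{eq:entropyPsi}. Thus $i(\cdot)$ takes $k-o(k)$ distinct values. Changing $o(k)$ of them turns $P_0$ into a signed permutation $P$ with $\E\dist(\Psi(z),Pz)=o(k)$.

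By Markov's inequality, $\dist(\Psi(z),Pz)=o(k)$ uniformly on at least half of $G$. Passing to $r=\psi(z)$, we obtain $2^{k-o(k)}$ points $r\in\Omega$ with $\dist(\varphi(r),Pr)=o(k)$. This proves the second conclusion.

\emph{Step 4: the columns match.}
On these points, $\varphi(r)-Pr$ takes at most $2^{o(k)}$ values. So it equals one fixed vector $e$ for $2^{k-o(k)}$ of them. Let $E=\frac12(A-A'P)$. For each such $r$,
\[
\bigl|Er-\tfrac12A'e\bigr|=\tfrac12\bigl|Ar-A'\varphi(r)\bigr|\le\rho\sqrt n,
\]
so $h_\rho(\mu_E)=o(k)$. The matrix $E$ has entries in $\{-1,0,1\}$ and agrees with $A$ on its support. By (R4), it has $o(nk)$ nonzero entries, that is, $\dist(A'P,A)=o(nk)$.\qed

\end{document}
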